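# Guaranteed Tensor Decomposition: Sharp Incoherence Thresholds for the Moment Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well conditioned the factors of a real tensor must be for the moment approach to recover its decomposition. Let $G$ be the Gram matrix of the unit factors of a third-order symmetric tensor. Tang and Shah proved that the decomposition uniquely attains the nuclear norm, and is recovered by the smallest semidefinite relaxation, when $\|G-I\|\le 0.0016$. We prove the same conclusion when $\|G-I\|<1/2$, and also when $\lambda_{\min}(G)>2/3$ with no bound on the largest eigenvalue. Both constants are optimal. For symmetric tensors of order $m$, the optimal bound on $\|G-I\|$ is $\cos(\pi/m)$. For non-symmetric tensors with $\|G_j-I\|<1$ in every mode, the sharp condition is $\sum_j\arccos\|G_j-I\|>\pi$. Under each of these conditions the lowest-order relaxation computes the nuclear norm exactly. The main construction writes the dual polynomial as the inner product of two norm-preserving multilinear maps.

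## 1. Introduction

A CP decomposition expresses a tensor as a sum of rank-one terms. The nuclear norm, which is the least total weight of such a sum, is the natural convex substitute for the number of terms. For a matrix, a decomposition attains the nuclear norm only if its left and right unit factors have the same Gram matrix. For tensors of order three or more, an open set of factor configurations attains it. We ask how far this set extends from the orthonormal configurations.

Tang & Shah (2015) treated nuclear norm minimization as a moment problem on the sphere and relaxed it to a hierarchy of semidefinite programs (SDPs). For third-order symmetric tensors, they showed that both the moment problem and its first relaxation recover the decomposition if $\|G-I\|\le0.0016$. The necessary condition they quote only bounds the pairwise inner products by $\cos(2/3)\approx0.786$. They also formulated the non-symmetric and high-order problems, without proving guarantees for them.

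This paper makes three contributions. First, we show that the optimal constant in their theorem is $1/2$. Second, we show that a lower bound on the spectrum of $G$ suffices by itself, and that the optimal such bound is $2/3$. Third, we find the sharp threshold on $\|G-I\|$ for every order, with or without symmetry. Each positive result holds for the smallest SDP, and each counterexample applies to the nuclear norm itself. Moving up the hierarchy therefore improves none of these thresholds.

## 2. Connections to Prior Art

The closest work is Tang & Shah (2015), whose formulation and certificate framework we use. Their proof perturbs the orthonormal case. Our one-sided result keeps their cubic polynomial and replaces the perturbation analysis by an exact sum-of-squares (SOS) identity. Our other sufficient conditions use a different polynomial. The idea of deriving resolution limits from Bernstein-type inequalities, which we use for the high-order counterexamples, is due to Tang (2015).

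Computing the nuclear norm is NP-hard in general (Friedland & Lim, 2018). Derksen (2016) identified decompositions that attain it under a strong form of exact orthogonality. Nie (2017) analyzed the convergence of the moment hierarchy for all orders, and Chen et al. (2026) developed SDP methods based on discretizing the sphere. These works do not give a Gram matrix threshold for exactness of the first relaxation.

Another line of work concerns orthogonal, random or nearly random factors. Potechin & Steurer (2017) used degree-four SOS certificates to complete orthogonal tensors. Ma et al. (2016) approximately decomposed random third-order tensors of rank up to $n^{3/2}/\mathrm{polylog}(n)$. Kivva & Potechin (2020) proved exactness of a degree-four relaxation in the same range for random non-symmetric factors. Li et al. (2016) studied overcomplete nuclear norm recovery under deterministic assumptions that include pairwise inner products of size $\mathrm{polylog}(n)/\sqrt n$.

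The overcomplete results reach ranks that ours do not, since our hypotheses force $r\le n$. Ours hold for every configuration meeting the spectral bound, allow inner products of constant size, and have optimal constants. Linearly independent factors can also be found by Jennrich's algorithm (Harshman, 1970), but that does not show whether they attain the nuclear norm.

Our main tool, norm-preserving multilinear maps or *orthogonal multiplications*, goes back to Hurwitz. Describing them by positive semidefinite forms and composing them are standard ideas (Toth, 1987; Salles et al., 2010). Modifying an SOS matrix by a matrix that represents the zero polynomial is also central to Potechin & Steurer (2017) and Kivva & Potechin (2020). The new ingredients here are Lemmas 3 and 4, which control the Gram matrices that an orthogonal multiplication can produce.

## 3. Model and Algorithm

### 3.1. Model for tensor decomposition

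All spaces are real and finite dimensional. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\circ$ for the entrywise product.

Let $m=2k-1\ge3$ be odd. The main case is $m=3$, $k=2$. Consider

$$A=\sum_{p=1}^r\lambda_p\,(x^p)^{\otimes m},\qquad x^p\in\mathbb S^{n-1},\quad\lambda_p>0, \tag{1}$$

and set $X=[x^1,\dots,x^r]$ and $G=X^TX$. The measure $\mu^\star=\sum_p\lambda_p\delta_{x^p}$ is feasible for the problem

$$\underset{\mu\ge0}{\text{minimize}}\ \ \mu(\mathbb S^{n-1})\quad\text{subject to}\quad A=\int_{\mathbb S^{n-1}}x^{\otimes m}\,d\mu, \tag{2}$$

whose optimal value is the nuclear norm $\|A\|_*$.

### 3.2. Moment relaxation

Let $\mathbb R[x]_d$ denote the polynomials of degree at most $d$. The smallest SDP in the hierarchy of Lasserre (2001) and Parrilo (2000) replaces integration against $\mu$ by a linear functional $L$ on $\mathbb R[x]_{2k}$:

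$$\begin{aligned}\text{minimize}\quad&L(1)\\ \text{subject to}\quad&L(x^{\otimes m})=A,\\&L(f^2)\ge0&&\text{for all }f\in\mathbb R[x]_k,\\&L\big(s\cdot(\|x\|^2-1)\big)=0&&\text{for all }s\in\mathbb R[x]_{2k-2}.\end{aligned} \tag{3}$$

Its value satisfies $\|A\|_{k,*}\le\|A\|_*$. For $m=3$, this is program (9) of Tang & Shah (2015) with $k=2$.

We write $L^\star$ for integration against $\mu^\star$, and $M_d(L)=[L(x^{\alpha+\beta})]_{|\alpha|,|\beta|\le d}$ for the moment matrices. The notation $f\equiv g$ means that $\|x\|^2-1$ divides $f-g$. A feasible $L$ takes equal values on congruent polynomials of degree at most $2k$.

## 4. Main Results

Let $\mathcal I_k$ be the space of polynomials in $\mathbb R[x]_k$ that vanish at all the $x^p$. We call a homogeneous polynomial $q$ of degree $m$ a *strict certificate* if

$$1-q\equiv\sum_if_i^2\qquad\text{with}\qquad\operatorname{span}\{f_i\}=\mathcal I_k. \tag{4}$$

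For linearly independent factors, the Gram matrix of this SOS has corank $r$. Together with part 1 below, this shows that a strict certificate meets the hypotheses of all three parts of Proposition 1 in Tang & Shah (2015). We use the following version of that proposition. All proofs are in the supplementary material.

**Proposition 1.** *Suppose that $x^1,\dots,x^r$ are linearly independent and admit a strict certificate $q$. Then the following hold for all positive weights $\lambda_p$.*

1. *We have $q(x^p)=1$ for all $p$, and $q<1$ elsewhere on the sphere. The measure $\mu^\star$ is the unique solution of (2).*
2. *We have $\|A\|_{k,*}=\|A\|_*=\sum_p\lambda_p$.*
3. *The functional $L^\star$ is the unique solution of (3), and $\operatorname{rank}M_k(L^\star)=\operatorname{rank}M_{k-1}(L^\star)=r$.*

The rank equality is the flat extension condition, under which $\mu^\star$ can be extracted from the SDP solution (Curto & Fialkow, 1996; Henrion & Lasserre, 2005). Our main theorem gives two conditions for a strict certificate to exist.

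**Theorem 1.** *Let $A=\sum_{p=1}^r\lambda_p\,x^p\otimes x^p\otimes x^p$ have unit factors and positive weights. Suppose that either*

$$\|X^TX-I_r\|<\tfrac12 \tag{5}$$

*or*

$$\lambda_{\min}(X^TX)>\tfrac23. \tag{6}$$

*Then a strict certificate exists. Consequently, the given decomposition is the only one attaining $\|A\|_*=\|A\|_{2,*}$, and it is recovered from the unique solution of (3) with $k=2$.*

Neither condition implies the other. Condition (5) allows eigenvalues between $1/2$ and $2/3$. Condition (6) allows $\|G-I\|$ to be arbitrarily large. For example, it holds when all pairwise inner products equal $\rho\in(0,1/3)$, in which case $\|G-I\|=(r-1)\rho$.

To prove sufficiency of (5), we construct linear maps $\Phi$ and $\Psi$ with

$$\|\Phi(x\otimes y)\|=\|x\|\|y\|,\qquad\|\Psi x\|=\|x\|,\qquad\Phi(x^p\otimes x^p)=\Psi x^p.$$

The cubic $q(x)=\langle\Phi(x\otimes x),\Psi x\rangle$ then satisfies $1-q\equiv\frac12\|\Phi(x\otimes x)-\Psi x\|^2$. The bound $q\le1$ and the SOS property are thus automatic, and the work lies in making the vectors $\Phi(x^p\otimes x^p)$ have Gram matrix $G$.

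The next theorem shows that neither constant can be improved.

**Theorem 2.** *Let $m=3$.*

1. *Let $r=2$ and $\langle x^1,x^2\rangle=-\epsilon$, so that $\|G-I\|=\epsilon$. If $\epsilon=1/2$, no strict certificate exists. If $1/2<\epsilon<1$, then $\|A\|_*<\lambda_1+\lambda_2$ for all positive weights.*
2. *For every $\ell\in(0,2/3)$, there are unit factors with $\lambda_{\min}(G)=\ell$ such that $\|A\|_*<\sum_p\lambda_p$ for all positive weights.*

## 5. Extensions

### 5.1. High-order symmetric tensors

The constant in (5) is $\cos(\pi/3)$, and it generalizes accordingly.

**Theorem 3.** *Let $m=2k-1\ge3$. If the factors in (1) satisfy $\|X^TX-I_r\|<\cos(\pi/m)$, then a strict certificate exists, and all conclusions of Proposition 1 hold.*

### 5.2. Non-symmetric tensors of any order

Now let $m\ge3$ be arbitrary, put $k=\lceil m/2\rceil$, and consider

$$A=\sum_{p=1}^r\lambda_p\,x_1^p\otimes\cdots\otimes x_m^p,\qquad x_j^p\in\mathbb S^{n_j-1},\quad\lambda_p>0. \tag{7}$$

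Let $G_j$ be the Gram matrix of $x_j^1,\dots,x_j^r$. In this setting, $\|A\|_*$ is the least mass of a nonnegative measure on $\prod_j\mathbb S^{n_j-1}$ with $\int x_1\otimes\cdots\otimes x_m\,d\mu=A$.

The smallest relaxation, with value $\|A\|_{k,*}$, is the analogue of (3) in the vector variables $x_1,\dots,x_m$. It uses polynomials of total degree at most $2k$, one constraint for each sphere, and the moment constraint $L(x_1\otimes\cdots\otimes x_m)=A$.

**Theorem 4.** *Suppose that*

$$\|G_j-I_r\|\le\cos\theta_j,\qquad\theta_j\in(0,\pi/2],\qquad\theta_1+\cdots+\theta_m>\pi. \tag{8}$$

*Then $\|A\|_{k,*}=\|A\|_*=\sum_p\lambda_p$. Moreover, (7) is the unique nuclear decomposition: the image of every optimal measure under $(x_1,\dots,x_m)\mapsto x_1\otimes\cdots\otimes x_m$ is $\sum_p\lambda_p\delta_{x_1^p\otimes\cdots\otimes x_m^p}$.*

This also covers symmetric tensors of even order with weights of either sign, because moving the signs into the first mode leaves $\|G_1-I\|$ unchanged. Thus $\|G-I\|<\cos(\pi/m)$ guarantees a unique nuclear decomposition at every order $m\ge3$.

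The angle condition is sharp, however the angles are distributed among the modes.

**Theorem 5.** *Let $\theta_j\in(0,\pi/2]$ satisfy $\Theta=\sum_j\theta_j<\pi$, and let $u(t)=(\cos t,\sin t)$. The two-term decomposition*

$$A=u(0)^{\otimes m}-u(\theta_1)\otimes\cdots\otimes u(\theta_m)$$

*has $\|G_j-I\|=\cos\theta_j$ and total weight $2$, but $\|A\|_*\le2\sin(\Theta/2)<2$. When the $\theta_j$ are equal, the same bound holds for the nuclear norm defined by signed symmetric decompositions.*

In particular, the constant $\cos(\pi/m)$ cannot be increased.

## 6. Conclusions

We found the exact Gram matrix thresholds at which a real CP decomposition is guaranteed to attain the nuclear norm. For third-order symmetric tensors they are $1/2$ for $\|G-I\|$ and $2/3$ for $\lambda_{\min}(G)$. For general tensors, the threshold is reached when the angles $\arccos\|G_j-I\|$ sum to $\pi$. The smallest moment relaxation has the same thresholds as the nuclear norm. We have not addressed overcomplete factors or the optimal one-sided bound for orders above three.

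# Supplementary Material

## A.1. Proof of Proposition 1

Let $z=G^{-1}X^Tx$, and let $w$ be the orthonormal coordinates of the projection of $x$ onto $(\operatorname{range}X)^\perp$. Then $(z,w)$ is a linear coordinate system on $\mathbb R^n$ in which $x^p=(e_p,0)$ and

$$\|x\|^2=z^TGz+\|w\|^2. \tag{9}$$

By (4), $q(x^p)=1$. Since $q$ is homogeneous of degree $m$, every feasible $L$ has $L(q)=\sum_p\lambda_pq(x^p)=\sum_p\lambda_p$. Therefore

$$L(1)-\sum_p\lambda_p=\sum_iL(f_i^2)\ge0. \tag{10}$$

As $\mu^\star$ has mass $\sum_p\lambda_p$, part 2 follows.

The space $\mathcal I_k$ contains the polynomials $w_i$, $z_pz_{p'}$ for $p\ne p'$, and $1-\sum_pz_p$. Their common zeros are exactly the $x^p$, so $q<1$ elsewhere on the sphere. An optimal measure satisfies $\int(1-q)\,d\mu=0$ and is thus supported on the $x^p$. Its mass at $x^p$ is $\int z_p^m\,d\mu=\lambda_p$. This proves part 1.

Let $L$ be optimal for (3). By (10), $L(f_i^2)=0$ for all $i$. The Cauchy–Schwarz inequality gives $L(fg)=0$ for all $f\in\mathcal I_k$ and $g\in\mathbb R[x]_k$. Every $g\in\mathbb R[x]_k$ differs from $\sum_pg(x^p)z_p$ by an element of $\mathcal I_k$, and $z_pz_{p'}\in\mathcal I_k$ for $p\ne p'$. Hence

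$$L(gh)=\sum_pg(x^p)h(x^p)L(z_p^2)\qquad\text{for all }g,h\in\mathbb R[x]_k.$$

These products span $\mathbb R[x]_{2k}$. Taking $gh=z_p^m$ gives $L(z_p^2)=\lambda_p$, so $L=L^\star$. Finally, the evaluations at the $x^p$ are linearly independent on $\mathbb R[x]_d$ for every $d\ge1$. Thus $M_{k-1}(L^\star)$ and $M_k(L^\star)$ both have rank $r$. ∎

## A.2. SOS Dual Certificate: the One-Sided Case

We prove Theorem 1 under (6). The matrix $R=3G-2I$ is positive definite and has unit diagonal. In the coordinates of Section A.1, the cubic of Tang & Shah (2015) is

$$q=\sum_pz_p^2\,(Rz)_p.$$

Put $a=\|z\|^2$ and $b=\|w\|^2$. We claim that

$$2(1-q)\equiv\sum_pz_p^2\,(z-e_p)^TR(z-e_p)+2(1-a-b)^2+b\,\big(1+b+z^T(R+I)z\big). \tag{11}$$

By (9), $z^TRz\equiv3-2a-3b$. The first term on the right of (11) equals $a(z^TRz+1)-2q$, so it is congruent to $a(4-2a-3b)-2q$. The last term is congruent to $b(4-a-2b)$. The claim now follows from

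$$a(4-2a-3b)+2(1-a-b)^2+b(4-a-2b)=2.$$

Since $R\succ0$, the right side of (11) is a sum of squares of polynomials whose span is that of

$$z_p(z_{p'}-\delta_{pp'}),\qquad1-a-b,\qquad w_i,\qquad w_iw_l,\qquad w_iz_p.$$

All of these lie in $\mathcal I_2$. Modulo their span, every polynomial of degree at most two reduces to a linear form in $z$. Such a form vanishes at all the $x^p$ only if it is zero. The span is therefore $\mathcal I_2$, and $q$ is a strict certificate. ∎

## A.3. Orthogonal Multiplications

An *orthogonal multiplication* is a linear map $\Phi$ from a tensor product $V_1\otimes\cdots\otimes V_d$ of Euclidean spaces to a Euclidean space such that

$$\|\Phi(v_1\otimes\cdots\otimes v_d)\|=\|v_1\|\cdots\|v_d\|.$$

If a positive semidefinite quadratic form agrees with $\|\cdot\|_F^2$ on rank-one tensors, then it equals $\|\Phi(\cdot)\|^2$ for such a map.

A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Let $G_1,\dots,G_d$ be $r\times r$ correlation matrices. We say that $H$ is *reachable* from $(G_1,\dots,G_d)$ if there are vectors $v_j^1,\dots,v_j^r$ with Gram matrix $G_j$ for each $j$, and an orthogonal multiplication $\Phi$, such that the vectors $\Phi(v_1^p\otimes\cdots\otimes v_d^p)$ have Gram matrix $H$.

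Every $G$ is reachable from $(G)$. Reachability is preserved when all the matrices are restricted to the same set of indices.

**Lemma 1.**

1. *If $H$ is reachable from $(G_1,\dots,G_d)$, then a suitable $\Phi$ exists for every choice of spaces and vectors with these Gram matrices.*
2. *In that case, for $0<\delta<1$, the matrix $(1-\delta)H+\delta\,G_1\circ\cdots\circ G_d$ is produced by an injective $\Phi$.*
3. *If $H_1$ and $H_2$ are reachable from two lists, and $H$ is reachable from $(H_1,H_2)$, then $H$ is reachable from the concatenated list.*

*Proof.* Two systems of vectors with the same Gram matrix are related by an isometry of their spans. We can therefore transfer $\Phi$ to the tensor product of the new spans. Let $P$ be the orthogonal projection onto that tensor product. It preserves the property of having rank at most one, so $T\mapsto(\Phi(PT),\,T-PT)$ is an orthogonal multiplication on the whole space. This proves part 1.

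For part 2, use $T\mapsto(\sqrt{1-\delta}\,\Phi T,\ \sqrt\delta\,T)$. For part 3, let $\Phi_1,\Phi_2$ produce $H_1,H_2$. By part 1, we can choose a map producing $H$ on the tensor product of their target spaces, and apply it after $\Phi_1\otimes\Phi_2$. ∎

The dilation of Halmos (1950) reduces a spectral bound to a normal form.

**Lemma 2.** *Let $G$ be an $r\times r$ correlation matrix with $\|G-I\|\le\cos\theta$, where $\theta\in[0,\pi/2]$. Put $\alpha=\pi/4-\theta/2$. There is a symmetric orthogonal $2r\times2r$ matrix $U$ with zero diagonal such that the first $r$ columns of*

$$C=\cos\alpha\,I+\sin\alpha\,U$$

*have Gram matrix $G$.*

*Proof.* Write $G=I+\cos\theta\,T$, where $T$ is symmetric with zero diagonal and $\|T\|\le1$. Take

$$U=\begin{bmatrix}T&(I-T^2)^{1/2}\\(I-T^2)^{1/2}&-T\end{bmatrix}.$$

Then $U^2=I$, and $C^2=I+\sin2\alpha\,U=I+\cos\theta\,U$ has leading block $G$. ∎

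Given two such matrices $U_1,U_2$, we write $B=U_1\circ U_2$. This matrix is symmetric with zero diagonal. Its absolute row sums are at most one by Cauchy–Schwarz, so

$$\|B\|\le1. \tag{12}$$

## A.4. Adding Angles

**Lemma 3.** *Let $G_1,\dots,G_d$ be correlation matrices with $\|G_j-I\|\le\cos\theta_j$ and $\theta_j\in[0,\pi/2]$. Then some $H$ with*

$$\|H-I\|\le\cos\big(\min\{\theta_1+\cdots+\theta_d,\ \pi/2\}\big)$$

*is reachable from $(G_1,\dots,G_d)$.*

*Proof.* By induction and part 3 of Lemma 1, it suffices to treat $d=2$. If $\theta_1+\theta_2>\pi/2$, decrease the angles until their sum is $\pi/2$; the hypotheses remain true. Take $U_j$, $\alpha_j$ and $C_j$ from Lemma 2. On $2r\times2r$ matrices, define the quadratic form

$$\mathcal F(S)=\|S\|_F^2-\sum_i\Big[S_{ii}\,(U_1SU_2)_{ii}-(U_1S)_{ii}\,(SU_2)_{ii}\Big].$$

Each bracket vanishes when $S=xy^T$. By the inequalities $ab\le(a+b)^2/4$ and $-ab\le(a-b)^2/4$, the sum of the brackets is at most

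$$\tfrac14\|S+U_1SU_2\|_F^2+\tfrac14\|U_1S-SU_2\|_F^2=\tfrac14\|S+U_1SU_2\|_F^2+\tfrac14\|S-U_1SU_2\|_F^2=\|S\|_F^2.$$

Thus $\mathcal F$ is positive semidefinite and defines an orthogonal multiplication $\Phi$. Polarization gives

$$\langle\Phi(x\otimes y),\Phi(x'\otimes y')\rangle=\langle x,x'\rangle\langle y,y'\rangle-\tfrac12\sum_i\omega_{1,i}(x,x')\,\omega_{2,i}(y,y'),$$

where $\omega_{j,i}(v,v')=v_i(U_jv')_i-(U_jv)_iv'_i$. Since $U_jC_j=\sin\alpha_j\,I+\cos\alpha_j\,U_j$ and $\cos2\alpha_j=\sin\theta_j$, we have

$$\omega_{j,i}(C_je_p,C_je_{p'})=\sin\theta_j\,\big(\delta_{ip}(U_j)_{ip'}-(U_j)_{ip}\delta_{ip'}\big).$$

For $p\ne p'$, only $i=p$ and $i=p'$ contribute to the sum. The $(p,p')$ entry of the Gram matrix of the unit vectors $\Phi(C_1e_p\otimes C_2e_p)$ is therefore

$$\cos\theta_1\cos\theta_2\,B_{pp'}-\sin\theta_1\sin\theta_2\,B_{pp'}.$$

So this Gram matrix is $I+\cos(\theta_1+\theta_2)B$. By (12), its leading $r\times r$ block is the required $H$. ∎

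## A.5. Prescribing the Gram Matrix

Once two angles sum to more than $\pi/2$, every sufficiently well-conditioned correlation matrix is reachable. This step produces the sharp constants.

**Lemma 4.** *Let $G_1,G_2$ be correlation matrices with $\|G_j-I\|\le\cos\theta_j$ and $\theta_j\in[0,\pi/2]$. Every correlation matrix $H$ of the same size with*

$$\lambda_{\min}(H)>\beta:=1+\cos(\theta_1+\theta_2)$$

*is reachable from $(G_1,G_2)$.*

We use the homotopy invariance of the Brouwer degree in the following form (Deimling, 1985, Chapter 1). Let $\Omega$ be a bounded open subset of a finite-dimensional affine space $\mathcal A$, and let $h\in\Omega$. Let $F_t:\overline\Omega\to\mathcal A$, $t\in[0,1]$, be a continuous homotopy with $F_0=\mathrm{id}$. If $h\notin F_t(\partial\Omega)$ for all $t$, then $h\in F_1(\Omega)$.

*Proof.* Take $U_j$ and $\alpha_j$ from Lemma 2, and put $\widetilde H=H\oplus I_r$. Since $\lambda_{\min}(H)\le1$, we have $\lambda_{\min}(\widetilde H)>\beta\ge0$.

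Let $\mathcal A$ be the affine space of symmetric $2r\times2r$ matrices with unit diagonal, and let $\Omega$ be the set of its positive definite elements. Then $\Omega$ is bounded and open in $\mathcal A$, it contains $\widetilde H$, and $\partial\Omega$ consists of singular correlation matrices.

*Step 1: a family of quadratic forms.* For $\Gamma\in\mathcal A$, define

$$\mathcal F_\Gamma(S)=\sum_{i,l}\Gamma_{il}S_{ii}S_{ll}+\sum_{i\ne l}\big(S_{il}^2-\Gamma_{il}S_{il}S_{li}\big).$$

If $S$ has rank one, then $S_{ii}S_{ll}=S_{il}S_{li}$, so $\mathcal F_\Gamma(S)=\|S\|_F^2$. If $\Gamma\in\overline\Omega$, then $|\Gamma_{il}|\le1$, and hence

$$0\le\mathcal F_\Gamma(S)\le\sum_{i,l}\Gamma_{il}S_{ii}S_{ll}+2\sum_{i\ne l}S_{il}^2. \tag{13}$$

In particular, every $\Gamma\in\overline\Omega$ defines an orthogonal multiplication.

*Step 2: a homotopy.* For $t\in[0,1]$, let $C_j(t)=\cos(t\alpha_j)I+\sin(t\alpha_j)U_j$. This matrix has unit columns. For $d\in\mathbb R^{2r}$, put

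$$S_t(d)=C_1(t)\operatorname{diag}(d)\,C_2(t)=\sum_pd_p\,\big(C_1(t)e_p\big)\big(C_2(t)e_p\big)^T.$$

Define the symmetric matrix $F_t(\Gamma)$ by

$$d^TF_t(\Gamma)\,d=\mathcal F_\Gamma\big(S_t(d)\big).$$

It has unit diagonal, because $S_t(e_p)$ has rank one and unit Frobenius norm. It depends continuously on $(t,\Gamma)$, and $F_0(\Gamma)=\Gamma$.

*Step 3: the off-diagonal part of $S_t(d)$.* Write $c=\cos(t\alpha_1)\cos(t\alpha_2)$ and $s=\sin(t\alpha_1)\sin(t\alpha_2)$. The diagonal of $S=S_t(d)$ is the vector $Kd$, where

$$K=C_1(t)\circ C_2(t)=cI+sB.$$

Also,

$$\|S\|_F^2=d^T\big(C_1(t)^2\circ C_2(t)^2\big)d=d^T(I+4cs\,B)\,d.$$

Subtracting $\|Kd\|^2$ gives

$$\sum_{i\ne l}S_{il}^2=d^T\big[I-(cI-sB)^2\big]d.$$

By (12), every eigenvalue of $cI-sB$ is at least $c-s=\cos(t\alpha_1+t\alpha_2)\ge\cos(\alpha_1+\alpha_2)\ge0$. Since $2(\alpha_1+\alpha_2)=\pi-\theta_1-\theta_2$, we obtain

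$$2\sum_{i\ne l}S_{il}^2\le2\sin^2(\alpha_1+\alpha_2)\,\|d\|^2=\beta\|d\|^2. \tag{14}$$

*Step 4: the boundary avoids the target.* By (13) and (14),

$$F_t(\Gamma)\preceq K\Gamma K+\beta I\qquad\text{for all }\Gamma\in\overline\Omega,\ t\in[0,1].$$

If $\Gamma\in\partial\Omega$, then $K\Gamma K$ is singular, so $\lambda_{\min}(F_t(\Gamma))\le\beta$. Hence $F_t(\Gamma)\ne\widetilde H$.

Homotopy invariance now gives $\Gamma\in\Omega$ with $F_1(\Gamma)=\widetilde H$. The orthogonal multiplication defined by $\mathcal F_\Gamma$ maps the tensors $C_1(1)e_p\otimes C_2(1)e_p$, $1\le p\le r$, to vectors with Gram matrix $H$. ∎

## A.6. SOS Dual Certificate: the General Case

For a set $J$ of modes, write $x_J=\bigotimes_{j\in J}x_j$, and let $G_J$ be the entrywise product of the $G_j$ with $j\in J$.

**Proposition 2.** *Assume (8). There is a partition of the modes into sets $J$ and $J'$, with $|J|=\lceil m/2\rceil$, and there are orthogonal multiplications $\Phi$ on the modes in $J$ and $\Psi$ on the modes in $J'$, with a common target space, such that*

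$$\{(S,T):\Phi S=\Psi T\}=\operatorname{span}\{(x_J^p,x_{J'}^p):1\le p\le r\}. \tag{15}$$

*Proof.* Order the modes so that $\theta_1\ge\cdots\ge\theta_m$. Let $J$ be the set of odd indices and $J'$ the set of even indices. Put

$$\phi=\theta_3+\theta_5+\cdots,\qquad\psi=\theta_2+\theta_4+\cdots,$$

so that $\phi\le\psi\le\theta_1+\phi$. Let $\bar\phi=\min\{\phi,\pi/2\}$ and $\bar\psi=\min\{\psi,\pi/2\}$. Then

$$\theta_1+\bar\phi+\bar\psi>\pi. \tag{16}$$

Indeed, if $\psi\le\pi/2$, this is (8). Otherwise $\bar\psi=\pi/2$, and both $\theta_1+\phi$ and $\theta_1+\pi/2$ exceed $\pi/2$.

By Lemma 3, the modes in $J\setminus\{1\}$ reach a matrix $H_0$ with $\|H_0-I\|\le\cos\bar\phi$. Likewise, the modes in $J'$ reach a matrix $H$ with $\|H-I\|\le\cos\bar\psi$. By (16), $\pi-\bar\psi<\theta_1+\bar\phi\le\pi$, so

$$\lambda_{\min}(H)\ge1-\cos\bar\psi>1+\cos(\theta_1+\bar\phi).$$

For small $\delta>0$, the matrix

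$$H'=H+\frac{\delta}{1-\delta}\,(G_{J'}-G_J)$$

has unit diagonal and still has smallest eigenvalue above $1+\cos(\theta_1+\bar\phi)$. By Lemma 4 it is reachable from $(G_1,H_0)$, and hence from the modes in $J$. Moreover,

$$(1-\delta)H'+\delta G_J=(1-\delta)H+\delta G_{J'}.$$

Part 2 of Lemma 1 therefore gives injective orthogonal multiplications $\Phi$ and $\Psi$ such that the systems $\{\Phi x_J^p\}$ and $\{\Psi x_{J'}^p\}$ have the same Gram matrix.

Identify the spans of these two systems with a single space $W$, using the isometry $\Phi x_J^p\mapsto\Psi x_{J'}^p$. Write the two target spaces as $W\oplus W_1$ and $W\oplus W_2$, and embed both in the orthogonal sum $W\oplus W_1\oplus W_2$. Then $\Phi x_J^p=\Psi x_{J'}^p$ for every $p$.

Conversely, suppose that $\Phi S=\Psi T$. This vector lies in $W$, so it equals $\sum_pc_p\Phi x_J^p=\sum_pc_p\Psi x_{J'}^p$ for some coefficients $c_p$. Injectivity gives $(S,T)=\sum_pc_p(x_J^p,x_{J'}^p)$. ∎

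**Proof of Theorem 3, and of Theorem 1 under (5).** Since $\|G-I\|<1$, the factors are linearly independent. Apply Proposition 2 with $x_j^p=x^p$ and $\theta_j=\arccos\|G-I\|>\pi/m$. Here $|J|=k$ and $|J'|=k-1$. Define

$$q(x)=\big\langle\Phi x^{\otimes k},\Psi x^{\otimes(k-1)}\big\rangle,\qquad\nu(x)=\big(x^{\otimes k},x^{\otimes(k-1)}\big),\qquad D(S,T)=\Phi S-\Psi T.$$

The polynomial $q$ is homogeneous of degree $m$, and $\|D\nu(x)\|^2=\|x\|^{2k}+\|x\|^{2k-2}-2q(x)$. Hence

$$1-q\equiv\tfrac12\|D\nu(x)\|^2+\sum_{|\gamma|\le k-2}\big(x^\gamma(\|x\|^2-1)\big)^2. \tag{17}$$

Every polynomial that is squared in (17) belongs to $\mathcal I_k$. It remains to show that these polynomials span $\mathcal I_k$.

Let $f\in\mathcal I_k$. Multiplying each monomial of $f$ by a power of $\|x\|^2$ brings its degree to $k$ or $k-1$. This gives

$$f(x)=\xi(\nu(x))+s(x)(\|x\|^2-1),$$

where $\xi$ is a linear functional and $\deg s\le k-2$. The functional $\xi$ vanishes on the vectors $\nu(x^p)$, which span $\ker D$ by (15). So $\xi(\nu(x))$ is a linear combination of the coordinates of $D\nu(x)$. Thus $q$ is a strict certificate, and Proposition 1 applies. The case $m=3$, together with Section A.2, proves Theorem 1. ∎

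**Proof of Theorem 4.** With $\Phi$ and $\Psi$ from Proposition 2, define the multilinear form

$$q(x_1,\dots,x_m)=\langle\Phi x_J,\Psi x_{J'}\rangle.$$

It equals one at each $(x_1^p,\dots,x_m^p)$, so every feasible $L$ has $L(q)=\sum_p\lambda_p$. Applying the sphere constraints one factor at a time gives $L(\|\Phi x_J\|^2)=L(\prod_{j\in J}\|x_j\|^2)=L(1)$, and likewise for $J'$. The coordinates of $\Phi x_J-\Psi x_{J'}$ have degree at most $k$, so

$$L(1)-\sum_p\lambda_p=\tfrac12L\big(\|\Phi x_J-\Psi x_{J'}\|^2\big)\ge0.$$

Therefore $\sum_p\lambda_p\le\|A\|_{k,*}\le\|A\|_*\le\sum_p\lambda_p$.

The same identity shows that an optimal measure is supported where $\Phi x_J=\Psi x_{J'}$. At such a point, (15) gives $(x_J,x_{J'})=\sum_pc_p(x_J^p,x_{J'}^p)$. The factors are linearly independent in every mode, and $|J|\ge2$. So flattening $\sum_pc_px_J^p$ along one mode gives a matrix whose rank is the number of nonzero $c_p$.

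Since $x_J$ has rank one and unit norm, exactly one $c_p$ is nonzero, and it equals $\pm1$. Hence $x_J\otimes x_{J'}=x_J^p\otimes x_{J'}^p$. These $r$ tensors are linearly independent, so the masses they receive must be the $\lambda_p$. ∎

## A.7. Optimality of the Thresholds

**Proof of Theorem 2.** Suppose that $\|A\|_*=\sum_p\lambda_p$. A norming functional for $A$ gives a symmetric trilinear form $Q$ whose cubic $q(x)=Q(x,x,x)$ satisfies $|q(x)|\le\|x\|^3$ and $q(x^p)=1$ for all $p$. Every strict certificate also has these properties. Since $x^p$ maximizes $q$ on the sphere, the Lagrange condition gives

$$Q(x^p,x^p,v)=\langle x^p,v\rangle\qquad\text{for all }v. \tag{18}$$

*Part 1.* Let $y=-(x^1+x^2)$. Then $\|y\|^2=2-2\epsilon$, and (18) gives $q(y)=6\epsilon-2$. If $\epsilon=1/2$, then $y$ is a third point of the sphere at which $q=1$, so $q$ is not strict. If $\epsilon>1/2$, then $q(y)>1>\|y\|^3$, a contradiction.

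*Part 2.* Let $r$ be even. In $\mathbb R^{r+1}$, put

$$v=\sqrt{1-\ell}\,e_{r+1},\qquad\sigma_p=(-1)^p,\qquad x^p=\sqrt\ell\,e_p+\sigma_pv.$$

Then $G=\ell I+(1-\ell)\sigma\sigma^T$ has smallest eigenvalue $\ell$. Each vector $2\sigma_pv-x^p$ has unit norm, so (18) gives

$$1\ge q(2\sigma_pv-x^p)=8\sigma_pq(v)-12\,Q(v,v,x^p)+6(1-\ell)-1.$$

Averaging over $p$ yields

$$4-6\ell\le12\,Q(v,v,\bar x),\qquad\bar x=\frac1r\sum_px^p.$$

The vector $\bar x$ is orthogonal to $v$ and has norm $\sqrt{\ell/r}$. For orthonormal $a,b$, the identity $6Q(b,b,a)=q(a+b)+q(a-b)-2q(a)$ gives $|Q(b,b,a)|\le2$. Hence $4-6\ell\le24/\sqrt r$. Since $\ell<2/3$, this fails for all large $r$. ∎

**Proof of Theorem 5.** We use the following inequality of Duffin & Schaeffer (1937). If $g$ is an entire function of exponential type at most $\Theta$ that is real and satisfies $|g|\le1$ on $\mathbb R$, then $g'(t)^2+\Theta^2g(t)^2\le\Theta^2$ for all real $t$.

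Let $Q$ be a multilinear form with $|Q|\le1$ on unit vectors, and put

$$g(t)=Q\big(u(t\theta_1),\dots,u(t\theta_m)\big).$$

This is a finite combination of exponentials $e^{i\omega t}$ with $|\omega|\le\Theta$, and it is real with $|g|\le1$ on $\mathbb R$. For $0<c<1$, the inequality applied to $cg$ shows that $\arcsin(cg)$ is $\Theta$-Lipschitz. Letting $c\to1$, we can write $g(0)=\sin a$ and $g(1)=\sin b$ with $|a-b|\le\Theta<\pi$. Thus

$$\langle Q,A\rangle=g(0)-g(1)=2\cos\frac{a+b}2\,\sin\frac{a-b}2\le2\sin\frac\Theta2.$$

Taking the supremum over $Q$ bounds $\|A\|_*$ by duality. When the angles are equal, the argument uses only the bound $|Q(x,\dots,x)|\le1$ on the sphere. It therefore bounds the symmetric nuclear norm as well. ∎
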